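# Closure of RMPflow from a Single Virtual-Work Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the closure theorem of Cheng et al. for RMPflow: structured geometric dynamical systems (GDSs) are closed under pullback, and so are ordinary GDSs with velocity-free metrics. The proof rests on one observation. At each instant, a GDS obeys Lagrange's classical formula for virtual work, provided the velocity argument of its metric is run at *half speed*. Virtual work is a scalar that adds over subtasks, and closure follows under the original hypotheses, with no transformation law for the Coriolis-type term. One substitution in the same formula gives the energy identity. This recovers the stability results of RMPflow under a compactness condition that the original statements leave implicit.

## 1 Introduction

In this work, we simplify the analysis of RMPflow, the algorithm of Cheng, Mukadam, Issac, Birchfield, Fox, Boots and Ratliff [1,2] for combining motion policies over a tree of task spaces. Its main guarantee is a closure theorem [1, Theorem 1]. If the children of a node are structured geometric dynamical systems (GDSs), then so is the node, and its metric, damping and potential are the sums of those pulled back from the children. The stability analysis of [1] is built on this theorem.

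The difficulty is that the metric of a GDS may depend on velocity. The original proof deals with this by computing how each curvature term changes under a task map. Later work has avoided these computations in two ways. One line follows only the Lyapunov function through the tree [3], which gives stability but not closure. Another replaces GDSs with Lagrangian and Finsler systems [4,5], where closure comes from classical mechanics but the equations of motion are different.

We show that the classical argument applies to GDSs themselves. Fix an instant $t=0$ of a motion $x(t)$, and give the metric the velocity $\dot x(t/2)$ in place of $\dot x(t)$. Lagrange's formula for this time-dependent metric returns the GDS equation at $t=0$, as one use of the product rule shows. Both clauses of the closure theorem and the energy identity are then read off from that formula.

As in the closure and stability analysis of [1], each manifold carries one fixed chart. We do not treat the separate results of [1] on affine connections (see [6] for a discussion of those).

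## 2 Motion Policy Generation with RMPflow

We recall the definitions of [1] that we need.

*Notation.* We identify each manifold with an open set in its chart. For a matrix function $G(x,\dot x)$, we write $\partial_1G[w]$ and $\partial_2G[w]$ for the derivatives in the direction $w$ with respect to the first and second arguments. The subscripts $s$ and $t$ denote partial derivatives.

### 2.1 RMP-algebra

A Riemannian Motion Policy (RMP) in natural form is a pair $[f,M]$, consisting of a vector and a square matrix that depend on the state $(x,\dot x)$. When $M$ is nonsingular, a node carrying this RMP *follows* the equation $M\ddot x=f$.

Suppose a node has $K$ children, reached by maps $y_i=\psi_i(x)$ with Jacobians $J_i$. The `pullback` operator turns their RMPs into

$$
f=\sum_{i=1}^K J_i^\top\big(f_i-M_i\dot J_i\dot x\big),\qquad M=\sum_{i=1}^K J_i^\top M_iJ_i. \tag{1}
$$

Quantities on the $i$th child are always evaluated at $(\psi_i(x),J_i\dot x)$. RMPflow applies (1) from the leaves of a finite tree to its root, the configuration space $\mathcal C$.

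### 2.2 Geometric Dynamical Systems (GDSs)

Consider a manifold $\mathcal M$ with a metric $G(x,\dot x)$ and a damping $B(x,\dot x)$, both symmetric positive semidefinite, and a lower-bounded potential $\Phi(x)$. The *curvature terms* of $G$ are the matrix $\Xi_G$ and the vector $\xi_G$ such that, for all $w$,

$$
\Xi_G\,w=\tfrac12\,\partial_2G[w]\,\dot x,\qquad
w^\top\xi_G=w^\top\partial_1G[\dot x]\,\dot x-\tfrac12\,\dot x^\top\partial_1G[w]\,\dot x. \tag{2}
$$

These are the definitions of [1], where they are written column by column.

A *structure* $\mathcal S=(\phi,H)$ on $G$ is a factorization $G(x,\dot x)=J^\top H(z,\dot z)J$ through a metric $H$, where $z=\phi(x)$, $J=\partial_x\phi$ and $\dot z=J\dot x$. It determines the vector

$$
\eta_{G;\mathcal S}=J^\top\big(\xi_H+(H+\Xi_H)\dot J\dot x\big). \tag{3}
$$

The *structured GDS* $\Sigma=(\mathcal M,G,B,\Phi)_{\mathcal S}$ is the equation $M_\Sigma\ddot x=f_\Sigma$, whose RMP is given by

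$$
M_\Sigma=G+\Xi_G,\qquad f_\Sigma=-\eta_{G;\mathcal S}-\nabla\Phi-B\dot x. \tag{4}
$$

An ordinary GDS $(\mathcal M,G,B,\Phi)$ has the trivial structure $(\mathrm{id},G)$, for which $\eta_{G;\mathcal S}=\xi_G$.

## 3 Theoretical Analysis of RMPflow

The analysis has three parts.

1. **Virtual work:** The RMP of a structured GDS is encoded by one scalar expression.
2. **Closure:** This scalar adds over child nodes. It ignores the structure when $H$ is velocity-free.
3. **Stability:** For a displacement along the motion, it is the rate of change of energy plus the dissipation.

*Setup.* Maps between manifolds are $C^2$, and metrics and potentials are $C^1$. For the convergence statements, we also take these derivatives and the damping matrices to be locally Lipschitz. No Jacobian is assumed to have full rank. Complete proofs are in Appendix A.

### 3.1 Virtual Work

Let $\Sigma$ be a structured GDS with structure $(\phi,H)$. A *variation* is a $C^2$ map $x(s,t)\in\mathcal M$ defined near $(0,0)$. We think of $x(0,t)$ as the motion and of $x_s$ as a virtual displacement. Put $z(s,t)=\phi(x(s,t))$ and define the *half-speed metric*

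$$
\hat H(s,t)=H\big(z(s,t),\,z_t(0,t/2)\big). \tag{5}
$$

Its velocity argument ignores the displacement and advances at half the usual rate. The *virtual work* is the number

$$
W_\Sigma[x]=\Big(\partial_t\big(z_s^\top\hat Hz_t\big)-\tfrac12\,\partial_s\big(z_t^\top\hat Hz_t\big)+\partial_s\Phi(x)+x_s^\top B(x,x_t)\,x_t\Big)\Big|_{s=t=0}. \tag{6}
$$

**Lemma 1.** *For every variation, $W_\Sigma[x]=x_s^\top(M_\Sigma x_{tt}-f_\Sigma)$ at $s=t=0$.*

The half speed in (5) is what produces the factor $\frac12$ in $\Xi$. For a scalar metric $g(x,\dot x)$ with the trivial structure, running the velocity argument at rate $c$ would give the inertia $g+c\,\dot x\,\partial_{\dot x}g$. Freezing that argument gives $c=0$, following the motion gives $c=1$, and a GDS lies midway between the two.

### 3.2 Closure

Consider a parent node $\mathcal M$ whose children are structured GDSs $\Sigma_i=(\mathcal N_i,G_i,B_i,\Phi_i)_{\mathcal S_i}$, with $\mathcal S_i=(\phi_i,H_i)$. Set

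$$
G=\sum_iJ_i^\top G_iJ_i,\qquad B=\sum_iJ_i^\top B_iJ_i,\qquad \Phi=\sum_i\Phi_i\circ\psi_i. \tag{7}
$$

As in [1], the structure $\mathcal S=(\phi,H)$ that *preserves* the $\mathcal S_i$ is obtained by stacking them:

$$
\phi=(\phi_1\circ\psi_1,\dots,\phi_K\circ\psi_K),\qquad H=\operatorname{diag}(H_1,\dots,H_K). \tag{8}
$$

Each block $H_i$ is evaluated on its own part of $(z,\dot z)$. By the chain rule, $\mathcal S$ factorizes $G$.

**Theorem 1** ([1, Theorem 1]). *Let $[f,M]$ be the pullback (1) of the RMPs $[f_i,M_i]$ of $\Sigma_1,\dots,\Sigma_K$. Then $[f,M]$ is the RMP of $\Sigma=(\mathcal M,G,B,\Phi)_{\mathcal S}$. In particular, if $M$ is nonsingular, the parent follows $\Sigma$. If the children are ordinary GDSs with velocity-free metrics, the same conclusions hold for the ordinary GDS $(\mathcal M,G,B,\Phi)$.*

The reason is that each term of (6) splits into a sum over the children. The equality of RMPs needs no invertibility, so induction from the leaves extends it to the whole tree.

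**Corollary 1** ([1, Corollary 1]). *If the leaves are GDSs and the root inertia is nonsingular, the root follows the structured GDS obtained by applying (7) and (8) recursively.*

### 3.3 Stability

Let $(\mathcal C,G,B,\Phi)_{\mathcal S}$ be the structured GDS at the root, with coordinate $q$ and inertia $M$. Define

$$
V=\tfrac12\dot q^\top G(q,\dot q)\dot q+\Phi(q),\qquad \mathcal C_\infty=\{(q,\dot q):\nabla\Phi(q)=0,\ \dot q=0\}.
$$

Applying Lemma 1 to the time shift $q(s+t)$ gives the energy identity.

**Proposition 1** ([1, Proposition 1]). *Every solution of a structured GDS satisfies $\dot V=-\dot q^\top B\dot q$.*

**Corollary 2** (cf. [1, Corollary 2]). *Suppose $M$ is nonsingular and $B\succ0$. Then $\mathcal C_\infty$ is forward invariant, and every trajectory that stays in a compact set of states converges to it.*

The last result gives a condition on the leaves that makes $M$ nonsingular. It also bounds the velocity, so compactness is needed only for the configuration.

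**Theorem 2** (cf. [1, Theorem 2]). *Suppose each leaf is a GDS with a metric of the form*

$$
R(x)+L(x)^\top\operatorname{diag}\big(d_j(x,u_j)\big)L(x),\qquad u=L(x)\dot x,
$$

*where $R,L,d_j$ are differentiable, $R\succeq0$, $d_j\ge0$ and $u_j\partial_{u_j}d_j\ge0$. Then $\Xi_G\succeq0$ at the root. If also $G,B\succ0$, then $M$ is symmetric positive definite, and every trajectory whose configuration stays in a compact subset of $\mathcal C$ converges to $\mathcal C_\infty$. This includes all trajectories when $\Phi$ has compact sublevel sets.*

The two convergence statements in [1] mention no compactness condition, although their appeal to LaSalle's principle requires one. The condition cannot simply be dropped. For $\mathcal C=\mathbb R$, $G=B=1$ and $\Phi(q)=e^{-q}$, all the other hypotheses hold and $\mathcal C_\infty$ is empty. The later analysis in [3] assumes properness. Theorem 1, Corollary 1 and Proposition 1 need no such condition.

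### 3.4 Related Approaches

The proof of Theorem 1 in [1, Appendix B.1] has four parts:

- a lemma on the transformation of $\Xi$;
- an expansion and regrouping of the nested terms $\eta_{G_i;\mathcal S_i}$;
- a longer lemma establishing the law $\xi_G=J^\top\big(\xi_H+(H+2\Xi_H)\dot J\dot x\big)-\dot J^\top\Xi_H^\top J\dot x$;
- a calculation showing that structures are irrelevant for velocity-free metrics.

Proposition 1 takes two further lemmas there, one of which reuses the law for $\xi_G$. In our proof, the first part survives as one line of Lemma 1. The product rule (9) below replaces the other calculations. In particular, we never differentiate $J^\top HJ$ with respect to position, nor a product of Jacobians with respect to time.

Li, Cheng, Boots and Egerstedt [3] obtain the energy identity at the root from an induction lemma for Lyapunov functions. In our terms, they test the equations against the single displacement $\dot x$. This suffices for stability, but it does not identify the parent's equation.

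Reading `pullback` as multiplication of the equations of motion by $J^\top$ is explicit in the work on fabrics [4,5]. So are the facts that pullbacks compose and that they commute with the Euler–Lagrange operator. The last fact gives the velocity-free clause of Theorem 1. It does not directly cover general GDSs, whose inertia need not be a Hessian: for $G=(1+\dot x_1^2)I$ on $\mathbb R^2$, the matrix $\Xi_G=\dot x_1\dot x\,e_1^\top$ is not symmetric in general. An argument assembled from these works therefore uses separate calculations for the general clause, the velocity-free clause and the energy. The half-speed metric lets one calculation serve for all three. It can produce an asymmetric inertia because it is chosen afresh for each motion and instant.

For velocity-free metrics, (6) is the classical first-variation formula behind the Lagrange–d'Alembert principle; see [7]. Evaluating a velocity-dependent metric along a reference velocity is also an old device, as in the osculating metrics of Finsler geometry [8]. Our contribution is the half-speed choice (5) and its use for GDSs, which we have not seen elsewhere.

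## 4 Conclusion

A structured GDS satisfies the classical virtual-work formula once the velocity argument of its metric is run at half speed. Summing this formula over subtasks proves closure, and applying it to a time shift proves the energy identity. The convergence guarantees of RMPflow then follow under the compactness conditions of Section 3.3.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

All expressions are evaluated at $s=t=0$. By (5),

$$
\hat H=H,\qquad \hat H_s=\partial_1H[z_s],\qquad \hat H_t=\partial_1H[z_t]+\tfrac12\,\partial_2H[z_{tt}].
$$

Apply the product rule to the first two terms of (6). The terms containing $z_{st}$ cancel because $H$ is symmetric. By (2), what remains is

$$
z_s^\top Hz_{tt}+z_s^\top\hat H_tz_t-\tfrac12z_t^\top\hat H_sz_t
=z_s^\top\big((H+\Xi_H)z_{tt}+\xi_H\big). \tag{9}
$$

Since $J$ does not depend on velocity, $\partial_2G[w]=J^\top\partial_2H[Jw]\,J$, and so $\Xi_G=J^\top\Xi_HJ$. Substituting $z_s=Jx_s$ and $z_{tt}=Jx_{tt}+\dot Jx_t$ therefore turns (9) into $x_s^\top(M_\Sigma x_{tt}+\eta_{G;\mathcal S})$. The last two terms of (6) add $x_s^\top(\nabla\Phi+Bx_t)$, which gives the claim by (4). ∎

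### A.2 Proof of Theorem 1

A variation $x$ of the parent induces a variation $\psi_i\circ x$ of each child. The first two terms of (6) split over the children by (8), and the last two split by (7). Hence

$$
W_\Sigma[x]=\sum_iW_{\Sigma_i}[\psi_i\circ x].
$$

Take $x(s,t)=x_0+sw+tv+\frac12t^2a$. Applying Lemma 1 to both sides, and then (1), gives at the state $(x_0,v)$

$$
w^\top(M_\Sigma a-f_\Sigma)=\sum_i(J_iw)^\top\big(M_i(J_ia+\dot J_iv)-f_i\big)=w^\top(Ma-f).
$$

Since $w$ and $a$ are arbitrary, $[f,M]=[f_\Sigma,M_\Sigma]$.

In the velocity-free case, $H=\operatorname{diag}(G_i)$ has no velocity argument. Then, for all $(s,t)$,

$$
z_s^\top\hat Hz_t=x_s^\top G(x)\,x_t,\qquad z_t^\top\hat Hz_t=x_t^\top G(x)\,x_t.
$$

So $\Sigma$ has the same virtual work as the ordinary GDS $(\mathcal M,G,B,\Phi)$, and by Lemma 1 it has the same RMP. ∎

### A.3 Proof of Proposition 1

Let $q$ be a solution. The system is autonomous, so it suffices to work at time $0$. Put $z=\phi\circ q$ and

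$$
k(\sigma,\tau)=\tfrac12\,\dot z(\sigma)^\top H\big(z(\sigma),\dot z(\tau)\big)\,\dot z(\sigma),
$$

so that $V=k(t,t)+\Phi(q(t))$ along the solution. For the variation $q(s+t)$, both products differentiated in (6) equal $2k(s+t,t/2)$. By Lemma 1,

$$
0=W=(2\partial_\sigma k+\partial_\tau k)-\partial_\sigma k+\dot\Phi+\dot q^\top B\dot q=\dot V+\dot q^\top B\dot q. \qquad ∎
$$

### A.4 Proof of Corollary 2

We use LaSalle's invariance principle [9, Theorem 4.4]. Let $\Omega$ be a compact, forward invariant set of a locally Lipschitz vector field, and let $V$ be $C^1$ with $\dot V\le0$ on $\Omega$. The principle says that every trajectory in $\Omega$ approaches the largest invariant subset of $\Omega\cap\{\dot V=0\}$.

By (2) and (3), $\eta_{G;\mathcal S}(q,0)=0$. At zero velocity the equation therefore reads $M\ddot q=-\nabla\Phi$, so $\mathcal C_\infty$ is the set of equilibria and is invariant.

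A trajectory that stays in a compact set exists for all $t\ge0$. Take $\Omega$ to be its closure. By Proposition 1, $\dot V\le0$, with equality only when $\dot q=0$. An invariant set on which $\dot q=0$ consists of equilibria, so it lies in $\mathcal C_\infty$. ∎

### A.5 Proof of Theorem 2

Unrolling (7) down to the leaves writes the root metric as

$$
G(q,\dot q)=R_0(q)+\sum_jd_j(q,u_j)\,\ell_j\ell_j^\top,\qquad u_j=\ell_j(q)^\top\dot q.
$$

Here $j$ runs over the diagonal entries of all leaves, and each $d_j$ is composed with the map from the root to its leaf. The row $\ell_j^\top$ is the corresponding row of $L$ times the Jacobian of that map. By (2),

$$
\Xi_G=\tfrac12\sum_j\big(u_j\,\partial_{u_j}d_j\big)\,\ell_j\ell_j^\top\succeq0.
$$

If $G\succ0$, Theorem 1 shows that $M=G+\Xi_G$ is symmetric positive definite.

The sign condition on $d_j$ also gives $d_j(q,u_j)\ge d_j(q,0)$, so $G(q,\dot q)\succeq G(q,0)$. By Proposition 1, a trajectory with initial energy $V_0$ satisfies

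$$
\tfrac12\dot q^\top G(q,0)\,\dot q+\Phi(q)\le V_0 .
$$

On a compact set of configurations, $G(q,0)$ is uniformly positive definite and $\Phi$ is bounded. Hence $\dot q$ is bounded, and Corollary 2 applies. Finally, the same inequality keeps $q$ in $\{\Phi\le V_0\}$, which proves the last assertion. ∎
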